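\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\cM{\mathcal{M}}
\newcommand\cR{\mathcal{R}}
\newcommand\hM{\widehat{\mathcal{M}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\Vol}{Vol}

\title[Curvature-driven manifold fitting, corrected]
{Curvature-driven manifold fitting: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\cM\subset\bR^D$ be a compact $C^3$ submanifold of dimension $d$ and reach
$\tau$, sampled uniformly and observed with Gaussian noise of level $\sigma$.
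The main theorem of Li and Yao \cite{LY} asserts that one mean shift step of
bandwidth $c_D\sigma$ sends every point $z$ within $C\sigma$ of $\cM$ to
\[
\pi(z)+\tfrac d2H_{\pi(z)}\sigma^2+O(\sigma^3),
\]
where $\pi$ is the projection onto $\cM$ and $H$ is the mean curvature vector.
We show that this is false as stated: for every $\cM$ and every admissible
kernel, the error is of order $\sigma$. We then correct the estimator and give a
short proof of all the asserted conclusions under the original hypotheses. A
fixed linear combination of $z$ and two Gaussian local means has the expansion
above. The projection onto an associated ridge has it too, and its image is a
smooth $d$-dimensional manifold of reach at least $\tau-O(\sigma)$. The proof
needs $\sigma^{-d-5}$ samples instead of $\sigma^{-3d-5}$, and rests on one
Gaussian integral and Bernstein's inequality.
\end{abstract}

\maketitle

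\section{Introduction}

In manifold fitting one observes noisy samples from an unknown submanifold
$\cM\subset\bR^D$ and looks for a smooth manifold that is close to $\cM$ and has
comparable reach. Li and Yao \cite{LY} proposed to do this with a single local
average, and stated that its bias is given by the mean curvature up to an error
of third order in the noise level. Their theorem cannot be proved as it stands,
because it is false for their estimator. This paper shows why, changes the
estimator, and proves the corrected theorem by a short direct argument.

\subsection{Geometric intuition}
Suppose first that $\cM$ is a plane and that $z$ has normal coordinate $v$. The
normal coordinates of the data are centered Gaussians of variance $\sigma^2$.
Weighting them by a Gaussian of bandwidth $r$ centered at $z$ gives a Gaussian
with mean
\begin{equation}\label{eq:flat}
\frac{\sigma^2}{s^2}\,v,\qquad s^2:=\sigma^2+r^2 .
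\end{equation}
So the local mean moves $z$ only the fraction $r^2/s^2$ of the way to $\cM$.
To arrive at $\cM$, the step must be lengthened by the factor $s^2/r^2$.

The lengthened step is Tweedie's formula \cite{Efron} for the posterior mean at
noise level $s$. A curved manifold is locally close to the graph of
$\frac12\Pi(u,u)$, where $\Pi$ is the second fundamental form, and the average
of this function over $u\sim\mathcal N(0,s^2I_d)$ is $\frac d2Hs^2$. This bias
is linear in $s^2$. By combining two bandwidths we can therefore turn it into
$\frac d2H\sigma^2$, or remove it.

\subsection{Current manifold fitting methods}
One family of methods outputs a ridge, that is, the set where a vector field has
no component in an estimated normal space \cite{OE,GPVW,MN,FIKLN}. Fefferman,
Ivanov, Lassas and Narayanan \cite{FILN} obtain Hausdorff error $O(\sigma^2)$
together with a lower bound on the reach. Another family uses local averages.
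The two-stage average of Yao, Su, Li and Yau \cite{YSLY} has error
$O(\sigma^2\log(1/\sigma))$, and the estimator of \cite{LY} is a one-stage
average.

At the population level, the posterior mean is known to approximate the
projection \cite{KSSHD}. The mean curvature term in the score of the noisy
density appears in \cite[Theorem 3.5]{LY}. Chen, Li and Yao \cite{CLY} treat
higher derivatives for $C^6$ manifolds. Brosse and Dalalyan \cite{BD} obtain
two-term expansions by rescaling a layer of width $\sigma$, also for manifolds
with corners. Lemma~\ref{lem:density} below is an expansion of this known type.

The closest work at the sample level is that of Qiao and Yao \cite{QY}. For
$C^2$ manifolds and nonuniform sampling, they show that the log-density ridge of
a Gaussian kernel estimator is a normal graph over $\cM$, with population
displacement $\frac d2Hs^2+o(s^2)$. They do not bound its reach. Three devices
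used below also appear there: the addition of the kernel and noise variances,
Bernstein's inequality on a grid with variance governed by $d$, and the solution
of the ridge equation by contraction in the normal space.

Combining bandwidths is Richardson extrapolation, which Terrell and Scott
\cite{TS} applied to logarithms of kernel estimators. According to
\cite[Section 1.3]{QY}, Zhu et al.\ combine smoothing scales to cancel the
curvature bias in manifold fitting.

\subsection{Main results}
We use the model of \cite{LY}. Let $\cM\subset\bR^D$ be a compact $C^3$
submanifold without boundary, of dimension $1\le d<D$ and reach $\tau>0$. The
observations $y_1,\dots,y_N$ are independent copies of $Y=X+\xi$, where $X$ is
uniform on $\cM$ and $\xi\sim\mathcal N(0,\sigma^2I_D)$ is independent of $X$.
Fix $C>0$ and put
\[
\Gamma=\{z\in\bR^D:\dist(z,\cM)\le C\sigma\}.
\]
The estimator of \cite{LY} has the form
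\begin{equation}\label{eq:F}
F(z)=\frac{\sum_jk((y_j-z)/\sigma)\,y_j}{\sum_jk((y_j-z)/\sigma)},
\qquad 0\le k\in C_c^\infty(\bR^D),\quad k\not\equiv0,
\end{equation}
where we have absorbed the bandwidth constant $c_D$ into $k$. Theorem 1.1 of
\cite{LY} asserts that for $N$ of order $\sigma^{-3d-5}$, with probability at
least $1-C_1\exp(-C_2\sigma^{-c})$,
\begin{equation}\label{eq:claim}
F(z)=\pi(z)+\tfrac d2H_{\pi(z)}\sigma^2+O(\sigma^3)
\quad\text{uniformly on }\Gamma.
\end{equation}
It also asserts that $F(\Gamma)$ is a $d$-dimensional manifold with the
corresponding Hausdorff distance to $\cM$ and with reach at least $c'\tau$.

\begin{thm}[The original statement fails]\label{thm:false}
For every $\cM$, every $C>0$ and every kernel $k$ as in \eqref{eq:F}, there are
$\delta,C_1,C_2>0$ with the following property. If $N\ge\sigma^{-d-5}$, then
with probability at least $1-C_1\exp(-C_2/\sigma)$ there is a point
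$z\in\Gamma$ at which $F$ is defined and
\[
\dist(F(z),\cM)\ge\delta\sigma .
\]
\end{thm}

Thus \eqref{eq:claim} and the Hausdorff bound both fail, and neither more
samples nor another value of $c_D$ can restore them.

To define the corrected estimator, consider the Gaussian local means
\[
m_r(z)=\frac{\sum_je^{-\|y_j-z\|^2/2r^2}\,y_j}{\sum_je^{-\|y_j-z\|^2/2r^2}} .
\]
For $\lambda\in\bR$, combine the lengthened steps of bandwidths $\sigma$ and
$\sqrt2\sigma$:
\begin{equation}\label{eq:G}
G_\lambda(z)=z+(3-\lambda)\cdot2\bigl(m_\sigma(z)-z\bigr)
+(\lambda-2)\cdot\tfrac32\bigl(m_{\sqrt2\sigma}(z)-z\bigr).
\end{equation}
The value that matches \eqref{eq:claim} is $\lambda=1$, for which
\[
G_1(z)=4m_\sigma(z)-\tfrac32m_{\sqrt2\sigma}(z)-\tfrac32z .
\]
The field $W(z)=z-G_\lambda(z)$ is a gradient, by \eqref{eq:shift} below, so its
Jacobian $A(z)$ is symmetric. Let $P(z)$ be the orthogonal projection onto the
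sum of the eigenspaces of $A(z)$ with eigenvalue greater than $\frac12$. Define
the ridge
\[
\cR=\{z\in\bR^D:P(z)W(z)=0\},
\]
and let $F_\lambda(z)$ be the point of $\cR$ nearest to $z$. If there is no
unique such point, put $F_\lambda(z)=z$. Both $G_\lambda$ and $F_\lambda$ are
determined by the sample and $\sigma$. Neither requires knowledge of $d$ or
$\tau$.

\begin{thm}[The corrected statement]\label{thm:main}
Fix $C>0$ and $\lambda\in\bR$. There are $C_1,C_2>0$ such that, if
$N\ge\sigma^{-d-5}$, the following hold with probability at least
$1-C_1\exp(-C_2/\sigma)$.
\begin{enumerate}
\item[(i)] Uniformly for $z\in\Gamma$,
\[
G_\lambda(z)=\pi(z)+\lambda\tfrac d2H_{\pi(z)}\sigma^2+O(\sigma^3).
\]
\item[(ii)] The map $F_\lambda$ has the same uniform expansion. Its image
$F_\lambda(\Gamma)$ is a compact $d$-dimensional $C^\infty$ submanifold without
boundary, and
\begin{align*}
\dist_H(F_\lambda(\Gamma),\cM)
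&=|\lambda|\tfrac d2\max_{x\in\cM}\|H_x\|\,\sigma^2+O(\sigma^3),\\
\reach(F_\lambda(\Gamma))&\ge\tau-O(\sigma)\ge\tau/2 .
\end{align*}
\end{enumerate}
\end{thm}

\begin{rem}
(1) The map $F_1$ has every property that \cite[Theorem 1.1]{LY} asserts for
$F$. The choice $\lambda=0$ gives Hausdorff error $O(\sigma^3)$, whatever the
mean curvature. The choice $\lambda=2$ uses only one bandwidth, since
$G_2(z)=2m_\sigma(z)-z$.

(2) The argument of \cite{LY} breaks down when $r=c_D\sigma$ is substituted into
their Theorem 3.1, as in their Remark 3.2. The remainder $O(r^4)$ in that
theorem is for a fixed density $p_\sigma$. Its constant involves third
derivatives of $p_\sigma$ divided by $p_\sigma$, which are of order
$\sigma^{-3}$ on $\Gamma$. The remainder is therefore of order $\sigma$ rather
than $\sigma^4$, in agreement with \eqref{eq:flat}.

(3) Unlike $G_1$, the map $F_1$ is not given in closed form. Some further step
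is necessary, because $G_1(\Gamma)$ has interior points. Indeed,
$r^2\nabla m_r(z)$ is the weighted covariance of the sample. It tends to zero as
$z\to\infty$ along a generic ray, since the weights concentrate at one point.
Hence $\nabla G_1\to-\frac32I_D$ along this ray, and the analytic function
$\det\nabla G_1$ cannot vanish on an open set.
\end{rem}

\subsection{Main contribution}
Apart from the correction itself, the contribution is a simpler method of proof.

\textbf{No bandwidth expansion.} The expectation of a Gaussian kernel estimator
is exactly the noisy density at level $s$. No Taylor expansion in $r$ is needed.

\textbf{One fixed frame.} We expand the density on a whole
$\sigma$-neighborhood of a point of $\cM$, in linear coordinates at that point.
The log-density is then a cubic polynomial plus a remainder that can be
differentiated freely. In contrast with \cite{LY,CLY}, we use no exponential
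map and no curvature determinant, and we never compute a derivative of $\pi$.
Derivatives fall only on Gaussians, so $C^3$ regularity is enough.

\textbf{One formula for all conclusions.} The gradient of this cubic is formula
\eqref{eq:W}. Setting its tangential variable to zero gives the expansion of
$G_\lambda$. Solving for its normal variable gives the output manifold with its
tangent spaces and curvature, and hence its reach.

\subsection{Organization}
Section 2 fixes notation and lists the standard facts that we use. Section 3
states the expansion of the noisy density, and Section 4 the sampling bound.
Section 5 describes the estimator and the ridge locally. Section 6 concludes,
and Section 7 contains all proofs. No result of \cite{LY} is used.

\section{Preliminaries}

\subsection{Notations}
Write $\gamma(w)=e^{-\|w\|^2/2}$ in any dimension. Let $\phi_s$ be the density
of $\mathcal N(0,s^2I_D)$, let $\mu$ be the volume measure of $\cM$, and put
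\[
p_s(z)=\frac1{\Vol(\cM)}\int_\cM\phi_s(z-y)\,d\mu(y).
\]
Thus $Y$ has density $p_\sigma$. Implied constants and constants $c>0$ may
depend on $\cM$ and on the parameters and kernels that have been fixed. They
never depend on $\sigma$, $N$, the sample, or the points considered. We always
assume that $\sigma$ is small. This loses nothing, because for larger $\sigma$
the probability bounds become vacuous when $C_1$ is increased.

Given $x\in\cM$, we write $w=w^\top+w^\perp$ for the splitting of a vector along
$T_x\cM\oplus T_x^\perp\cM$. For a fixed $L\ge2$, define the cylinder
\[
Z_x=\{x+a+b:\ a\in T_x\cM,\ b\in T_x^\perp\cM,\ \|a\|,\|b\|\le L\sigma\}.
\]
The letters $a,b$ always denote these coordinates of $z\in Z_x$. For a smooth
function $f$ on $Z_x$ we write
\[
f=O_l(\sigma^m)\quad\text{if}\quad
\sup_{Z_x}\|\nabla^jf\|=O(\sigma^{m-j})\ \text{ for }0\le j\le l .
\]
Derivatives are taken in $z$, with $x$ fixed. Equivalently,
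$w\mapsto\sigma^{-m}f(x+\sigma w)$ is bounded in $C^l$. For example, $a$ and $b$
are $O_l(\sigma)$. Exponents add under multiplication, and differentiation
lowers $l$ and $m$ by one. If $f=O_l(1)$ and $g$ has bounded derivatives of
orders $0,\dots,l$ on the range of $f$, then $g\circ f=O_l(1)$.

\subsection{Geometric quantities of submanifolds}
Let $\Pi_x$ be the second fundamental form at $x$. For a normal vector $b$, the
shape operator $S_b$ on $T_x\cM$ is defined by
$\langle S_ba,a'\rangle=\langle b,\Pi_x(a,a')\rangle$. We abbreviate
\[
h_x=\tfrac12\operatorname{Tr}\Pi_x=\tfrac d2H_x .
\]
Since $\cM$ is compact and $C^3$, the map $x\mapsto h_x\in\bR^D$ is Lipschitz.
For the same reason there is $\rho>0$ such that, for each $x$, the manifold
contains a graph
\[
U_x=\{x+u+f_x(u):u\in T_x\cM,\ \|u\|<\rho\}\supset\cM\cap B(x,\rho),
\]
where $f_x$ takes values in $T_x^\perp\cM$ and
\begin{equation}\label{eq:graph}
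f_x(u)=\tfrac12\Pi_x(u,u)+O(\|u\|^3),\qquad \nabla f_x(u)=O(\|u\|).
\end{equation}
Its volume element is
$\det(I+(\nabla f_x)^*\nabla f_x)^{1/2}du=(1+O(\|u\|^2))\,du$.

The reach of a closed set is the supremum of the $t$ such that every point at
distance less than $t$ from the set has a unique nearest point in it. We use the
following classical facts.

\begin{lem}[Federer {\cite[Theorems 4.8 and 4.18]{Federer}}]\label{lem:federer}
A compact $C^2$ submanifold $\mathcal S$ without boundary has reach at least
$t>0$ if and only if
\[
\dist(y'-y,T_y\mathcal S)\le\frac{\|y'-y\|^2}{2t}
\qquad\text{for all }y,y'\in\mathcal S.
\]
The projection $\pi$ onto $\cM$ is Lipschitz on $\{\dist(\cdot,\cM)\le\tau/2\}$,
and $\pi(x+b)=x$ for $b\in T_x^\perp\cM$ with $\|b\|<\tau$.
\end{lem}

Together with \eqref{eq:graph}, the first assertion gives
$\|\Pi_x(u,u)\|\le\|u\|^2/\tau$.

\subsection{Probability preliminaries}
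\begin{lem}[Bernstein's inequality {\cite[Chapter 2]{BLM}}]\label{lem:bernstein}
Let $\zeta_1,\dots,\zeta_N$ be i.i.d.\ real random variables with
$|\zeta_1|\le B$ and $\bE\zeta_1^2\le V$. For every $\varepsilon>0$,
\[
\bP\Bigl(\Bigl|\frac1N\sum_j\zeta_j-\bE\zeta_1\Bigr|>\varepsilon\Bigr)
\le2\exp\Bigl(-\frac{N\varepsilon^2}{2V+2B\varepsilon}\Bigr).
\]
\end{lem}

\section{Population-level density}

This section states the integral computation on which both theorems rest. We
normalize the noisy density so that it has order one near $\cM$:
\[
J_s(z):=\Vol(\cM)(2\pi s^2)^{\frac{D-d}2}p_s(z)
=(2\pi s^2)^{-\frac d2}\int_\cM\gamma\Bigl(\frac{z-y}s\Bigr)d\mu(y).
\]

\begin{lem}\label{lem:density}
Uniformly for $x\in\cM$ and $s\in[\sigma,2\sigma]$, we have on $Z_x$
\begin{equation}\label{eq:density}
J_s(z)=\gamma(b/s)\Bigl(1+\frac{\langle b,\Pi_x(a,a)\rangle}{2s^2}
+\langle b,h_x\rangle\Bigr)+O_4(\sigma^2).
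\end{equation}
Moreover, $\sup_{\bR^D}p_\sigma=O(\sigma^{d-D})$.
\end{lem}

\section{Sample-level approximation and sample complexity}

The sample size is chosen so that the sampling error matches the remainder in
\eqref{eq:density}. For a real Schwartz function $k$ on $\bR^D$, put
\[
Q_k(z)=\frac1{N\sigma^d}\sum_{j=1}^Nk\Bigl(\frac{y_j-z}\sigma\Bigr).
\]

\begin{lem}\label{lem:sample}
Fix $k$ and let $N\ge\sigma^{-d-5}$. With probability at least
$1-C_1\exp(-C_2/\sigma)$,
\[
\sup_{\dist(z,\cM)\le1}|Q_k(z)-\bE Q_k(z)|=O(\sigma^2).
\]
\end{lem}

\section{Sample-level estimator and output manifold}

\subsection{Local form of the estimator}
Let $\widehat p_r(z)=N^{-1}\sum_j\phi_r(z-y_j)$. The mean shift identity
\cite{FH} and the addition of Gaussian variances give the exact formulas
\begin{equation}\label{eq:shift}
m_r(z)-z=r^2\nabla\log\widehat p_r(z),\qquad
\bE\widehat p_r=p_s,\qquad s^2=\sigma^2+r^2 .
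\end{equation}
Together with the two preceding lemmas, they determine $m_r$ near $\cM$.

\begin{thm}\label{thm:local}
Let $N\ge\sigma^{-d-5}$. With probability at least $1-C_1\exp(-C_2/\sigma)$, for
all $x\in\cM$ and $r\in\{\sigma,\sqrt2\sigma\}$, we have on $Z_x$
\begin{equation}\label{eq:m}
\frac{s^2}{r^2}\bigl(m_r(z)-z\bigr)
=-b+\tfrac12\Pi_x(a,a)+S_ba+s^2h_x+O_3(\sigma^3).
\end{equation}
On the same event,
\begin{equation}\label{eq:W}
W(z)=b-\tfrac12\Pi_x(a,a)-S_ba-\lambda\sigma^2h_x+O_3(\sigma^3).
\end{equation}
\end{thm}

\begin{rem}
Taking $x=\pi(z)$ and $r=\sigma$ in \eqref{eq:m} gives
\[
m_\sigma(z)=\pi(z)+\tfrac12(z-\pi(z))+\tfrac d2H_{\pi(z)}\sigma^2+O(\sigma^3).
\]
So for the untruncated Gaussian kernel of bandwidth $\sigma$, the expansion
\eqref{eq:claim} lacks exactly the term $\frac12(z-\pi(z))$.
\end{rem}

\subsection{Output manifold}
The rest of the argument is deterministic. The next lemma says that near $x$
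the ridge agrees to second order, up to small errors, with the translate of
$\cM$ by $\lambda\sigma^2h_x$.

\begin{lem}\label{lem:ridge}
Assume \eqref{eq:W}. Then
$\cR\cap Z_x=\{x+a+g_x(a):\|a\|\le L\sigma\}$ for a $C^\infty$ map $g_x$ with
values in $T_x^\perp\cM$, and
\begin{equation}\label{eq:g}
\begin{gathered}
g_x(0)=\lambda\sigma^2h_x+O(\sigma^3),\qquad\nabla g_x(0)=O(\sigma^2),\\
\nabla^2g_x(a)=\Pi_x+O(\sigma).
\end{gathered}
\end{equation}
Also, $P$ is smooth in a neighborhood of $Z_x$.
\end{lem}

\section{Conclusion}

A local mean whose bandwidth is proportional to the noise level removes only
part of the normal displacement, so the main theorem of \cite{LY} fails for the
estimator defined there. All its conclusions hold, with fewer samples and with
reach $\tau-O(\sigma)$, once the step is lengthened, two bandwidths are combined,
and points are projected onto the associated ridge. We have not tracked the
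dependence of the constants on $D$, and we do not claim that the sample size is
optimal.

\section{Proofs}

\subsection{Proofs of Section 3}

\begin{proof}[Proof of Lemma \ref{lem:density}]
Put $\alpha=a/s$ and $\beta=b/s$, so that $\|\alpha\|,\|\beta\|\le L$. We must
show that the remainder in \eqref{eq:density} is $O(s^2)$ together with its
derivatives in $(\alpha,\beta)$ up to order four. Each error bound below is
meant in this sense.

Points $y\in\cM\setminus U_x$ satisfy $\|z-y\|\ge\rho/2$, so they contribute
$O(e^{-c/s^2})$ to $J_s$. On $U_x$, write $y=x+su+s\eta$ with $\eta=f_x(su)/s$.
The Gaussian splits into a tangential and a normal factor, and the contribution
of $U_x$ is
\[
(2\pi)^{-d/2}\int_{\|u\|<\rho/s}\gamma(\alpha-u)\,\gamma(\beta-\eta)\,\omega\,du .
\]
Here $\eta$ and the volume factor $\omega$ do not depend on $(\alpha,\beta)$. By
\eqref{eq:graph},
\[
\eta=\tfrac s2\Pi_x(u,u)+O(s^2\|u\|^3)=O(s\|u\|^2),\qquad
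\omega=1+O(s^2\|u\|^2).
\]
Every derivative of $\gamma$ is bounded. Taylor's formula therefore gives
$\gamma(\beta-\eta)=\gamma(\beta)(1+\langle\beta,\eta\rangle)+O(\|\eta\|^2)$ for
all $\eta$, also after differentiation in $\beta$. Hence
\[
\gamma(\beta-\eta)\,\omega
=\gamma(\beta)\bigl(1+\tfrac s2\langle\beta,\Pi_x(u,u)\rangle\bigr)
+O\bigl(s^2(1+\|u\|)^4\bigr).
\]
The factor $\gamma(\alpha-u)$ and its derivatives are $O(e^{-\|u\|^2/4})$. So the
last error integrates to $O(s^2)$, and the main term may be integrated over all
of $T_x\cM$ at a cost $O(e^{-c/s^2})$. For $u\sim\mathcal N(\alpha,I_d)$ we have
$\bE\,\Pi_x(u,u)=\Pi_x(\alpha,\alpha)+2h_x$. Thus
\[
J_s=\gamma(\beta)
\bigl(1+\tfrac s2\langle\beta,\Pi_x(\alpha,\alpha)+2h_x\rangle\bigr)+O(s^2),
\]
which is \eqref{eq:density}.

Now let $z\in\bR^D$ be arbitrary and let $x$ be a nearest point of $\cM$. Then
$\|x-y\|\le2\|z-y\|$ for all $y\in\cM$. Hence
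$J_\sigma(z)\le2^dJ_{2\sigma}(x)=O(1)$, which is the bound on $p_\sigma$.
\end{proof}

\subsection{Proofs of Section 4}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Fix $z$ and put $\zeta_j=\sigma^{-d}k((y_j-z)/\sigma)$. Then
$|\zeta_j|=O(\sigma^{-d})$, and by Lemma~\ref{lem:density},
\[
\bE\zeta_j^2\le\sigma^{D-2d}\,\sup p_\sigma\int k^2=O(\sigma^{-d}).
\]
Lemma~\ref{lem:bernstein} gives
\[
\bP\bigl(|Q_k(z)-\bE Q_k(z)|>\sigma^2\bigr)
\le2e^{-cN\sigma^{d+4}}\le2e^{-c/\sigma}.
\]
Take a union bound over a $\sigma^{d+3}$-net of $\{\dist(\cdot,\cM)\le1\}$ with
$O(\sigma^{-D(d+3)})$ points. This polynomial factor is absorbed by decreasing
$c$. For every sample, $Q_k$ is Lipschitz with constant $O(\sigma^{-d-1})$, and
so is $\bE Q_k$. Passing from the net to all points therefore costs
$O(\sigma^2)$.
\end{proof}

\subsection{Proofs of Section 5}

\begin{proof}[Proof of Theorem \ref{thm:local}]
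Let $\widehat J=\Vol(\cM)(2\pi s^2)^{(D-d)/2}\,\widehat p_r$, so that
$\bE\widehat J=J_s$ by \eqref{eq:shift}. For each multi-index $\nu$, the function
$\sigma^{|\nu|}\partial^\nu\widehat J$ equals $Q_k$, where $k$ is a multiple of a
derivative of a Gaussian and does not depend on $\sigma$. Apply
Lemma~\ref{lem:sample} to these kernels for $|\nu|\le4$ and both values of $r$.
With the stated probability, $\widehat J=J_s+O_4(\sigma^2)$ on every $Z_x$.

Since $1/\gamma(b/s)=O_4(1)$, Lemma~\ref{lem:density} now gives
\[
\frac{\widehat J}{\gamma(b/s)}=1+\theta+O_4(\sigma^2),\qquad
\theta=\frac{\langle b,\Pi_x(a,a)\rangle}{2s^2}+\langle b,h_x\rangle=O_4(\sigma).
\]
Near $t=0$, the function $\log(1+t)-t$ is $t^2$ times a smooth function. So the
logarithm of the left side is $\theta+O_4(\sigma^2)$, that is,
\[
s^2\log\widehat J=-\tfrac12\|b\|^2+\tfrac12\langle b,\Pi_x(a,a)\rangle
+s^2\langle b,h_x\rangle+O_4(\sigma^4).
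\]
Taking the gradient and using \eqref{eq:shift} proves \eqref{eq:m}.

For the two bandwidths, $(s^2,s^2/r^2)$ equals $(2\sigma^2,2)$ and
$(3\sigma^2,\frac32)$. The weights in \eqref{eq:G} satisfy
$(3-\lambda)+(\lambda-2)=1$ and $2(3-\lambda)+3(\lambda-2)=\lambda$. This proves
\eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ridge}]
We first show that $PW=W+O_2(\sigma^3)$. Differentiating \eqref{eq:W} gives, for
$w\in\bR^D$,
\begin{equation}\label{eq:A}
Aw=w^\perp-\Pi_x(a,w^\top)-S_bw^\top-S_{w^\perp}a+O_2(\sigma^2)\,w .
\end{equation}
By \eqref{eq:W} we have $W^\perp=b+O_2(\sigma^2)$ and
$W^\top=-S_ba+O_2(\sigma^3)=O_2(\sigma^2)$. Substituting $w=W$ in \eqref{eq:A}
therefore gives
\[
AW=W^\perp-S_ba+O_2(\sigma^3)=W+O_2(\sigma^3).
\]
By \eqref{eq:A}, $A$ differs from the projection onto $T_x^\perp\cM$ by
$O_2(\sigma)$, so its spectrum lies within $\frac14$ of $\{0,1\}$. Hence the
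matrix
\[
K=\frac1{2\pi i}\oint_{|t|=1/2}\frac{(tI-A)^{-1}}{1-t}\,dt
\]
is smooth in $z$ and is $O_2(1)$. Evaluating on the eigenvectors of $A$ shows
that $I-P=K(I-A)$. So $P$ is smooth, and
\[
PW=W-K(W-AW)=W+O_2(\sigma^3).
\]

If $w$ lies in the range of $P$ and $w^\perp=0$, then
$\frac12\|w\|^2\le\langle Aw,w\rangle=O(\sigma)\|w\|^2$, so $w=0$. Thus $PW=0$ is
equivalent to $(PW)^\perp=0$. By \eqref{eq:W}, this equation reads
\begin{equation}\label{eq:fixed}
b=\tfrac12\Pi_x(a,a)+\lambda\sigma^2h_x+E(a,b),\qquad E=O_2(\sigma^3),
\end{equation}
with $E$ smooth and normal. For fixed $a$, the right side has size $O(\sigma^2)$
and Lipschitz constant $O(\sigma^2)$ in $b$. It is therefore a contraction of the
ball $\|b\|\le L\sigma$. Its unique fixed point $g_x(a)$ is smooth in $a$ by the
implicit function theorem. We have $\nabla E=O(\sigma^2)$ and
$\nabla^2E=O(\sigma)$. Differentiating \eqref{eq:fixed} once along $b=g_x(a)$
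gives $\nabla g_x(a)=\Pi_x(a,\cdot)+O(\sigma^2)$, and differentiating it twice
gives $\nabla^2g_x=\Pi_x+O(\sigma)$. The value $g_x(0)$ is read off from
\eqref{eq:fixed}.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $L=2C+2$ and work on the event of Theorem~\ref{thm:local}. For
$z\in\Gamma$, apply \eqref{eq:W} with $x=\pi(z)$, so that $a=0$ and
$b=z-\pi(z)$. This proves (i). We prove (ii) in three steps.

\smallskip
\emph{The manifold.} Let $\hM=\{y\in\cR:\dist(y,\cM)\le L\sigma\}$. This set is
compact, because $PW$ is continuous on the closed tube of radius $L\sigma$. By
Lemma~\ref{lem:ridge} with $a=0$, it consists exactly of the points
\begin{equation}\label{eq:hat}
\hat x:=x+g_x(0)=x+\lambda\sigma^2h_x+O(\sigma^3),\qquad x\in\cM .
\end{equation}
The point $\hat x$ is interior both to the tube and to $Z_x$, so near $\hat x$
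the set $\hM$ coincides with the graph of $g_x$. Hence $\hM$ is a
$d$-dimensional $C^\infty$ submanifold without boundary. By \eqref{eq:g}, the
angle between $T_{\hat x}\hM$ and $T_x\cM$ is $O(\sigma^2)$. Since
$\dist(x,\hM)\le\|g_x(0)\|=\dist(\hat x,\cM)$, we also have
\[
\dist_H(\hM,\cM)=\sup_x\|g_x(0)\|
=|\lambda|\sigma^2\max_x\|h_x\|+O(\sigma^3).
\]

\smallskip
\emph{The reach.} Let $x,y\in\cM$ and $\ell=\|\hat y-\hat x\|$. We claim that
\begin{equation}\label{eq:reach}
\dist(\hat y-\hat x,T_{\hat x}\hM)
\le\Bigl(\frac1{2\tau}+O(\sigma)\Bigr)\ell^2 .
\end{equation}
If $\hat y\in Z_x$, then $\hat y=x+a+g_x(a)$ with $\|a\|\le\ell$. The left side
is at most $\|g_x(a)-g_x(0)-\nabla g_x(0)a\|$. So \eqref{eq:reach} follows from
Taylor's formula, \eqref{eq:g} and $\|\Pi_x(a,a)\|\le\|a\|^2/\tau$.

If $\hat y\notin Z_x$, then $\ell\ge\sigma$ and $\|y-x\|\le2\ell$. Since $h$ is
Lipschitz, \eqref{eq:hat} gives $\hat y-\hat x=y-x+O(\sigma^2\ell)$. By the angle
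bound and Lemma~\ref{lem:federer} for $\cM$, the left side of \eqref{eq:reach} is
at most
\[
\dist(y-x,T_x\cM)+O(\sigma^2\ell)
\le\frac{(1+O(\sigma^2))\,\ell^2}{2\tau}+O(\sigma^2\ell).
\]
As $\sigma^2\ell\le\sigma\ell^2$, the claim holds in this case too.
Lemma~\ref{lem:federer} now gives $\reach(\hM)\ge\tau-O(\sigma)$.

\smallskip
\emph{The projection.} Let $z\in\Gamma$. By \eqref{eq:hat} we have
$\dist(z,\hM)\le(C+1)\sigma$, whereas every point of $\cR\setminus\hM$ is at
distance at least $(C+2)\sigma$ from $z$. By the reach bound, $F_\lambda(z)$ is
therefore the unique point of $\hM$ nearest to $z$. Since $\hM\subset\Gamma$, it
follows that $F_\lambda(\Gamma)=\hM$.

Write $F_\lambda(z)=\hat x$. The vector $z-\hat x$ has length $O(\sigma)$ and is
orthogonal to $T_{\hat x}\hM$, so its component in $T_x\cM$ is $O(\sigma^3)$. The
vector $\hat x-x$ is normal at $x$. Thus $z=x+b+O(\sigma^3)$ with
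$b\in T_x^\perp\cM$ of length $O(\sigma)$, and Lemma~\ref{lem:federer} gives
$\pi(z)=x+O(\sigma^3)$. By \eqref{eq:hat} and the Lipschitz continuity of $h$,
\[
F_\lambda(z)=\pi(z)+\lambda\sigma^2h_{\pi(z)}+O(\sigma^3). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:false}]
Fix $x\in\cM$ and a unit normal vector $n$ at $x$, and put
\[
q(t)=\int_{\bR^D}k(w)\,\gamma(w^\perp+tn)\,dw,\qquad t\in\bR .
\]
This function is positive and real analytic, and it tends to zero at infinity.
It is therefore not constant on $(0,C)$, and we may fix $t\in(0,C)$ with
$q'(t)\ne0$. Let $z=x+\sigma tn\in\Gamma$ and
$k_1(w)=(\langle w,n\rangle+t)\,k(w)$.

Choose $L$ so large that $z+\sigma\operatorname{supp}k\subset Z_x$. For $w$ in
the support of $k$, Lemma~\ref{lem:density} gives
\[
\sigma^{D-d}p_\sigma(z+\sigma w)=\kappa\,\gamma(w^\perp+tn)+O(\sigma),
\qquad \kappa=\frac{(2\pi)^{(d-D)/2}}{\Vol(\cM)} .
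\]
The integrals of the left side against $k$ and $k_1$ are $\bE Q_k(z)$ and
$\bE Q_{k_1}(z)$. By Lemma~\ref{lem:sample}, with the stated probability,
\[
Q_k(z)=\kappa q(t)+O(\sigma),\qquad Q_{k_1}(z)=-\kappa q'(t)+O(\sigma).
\]
On this event $F(z)$ is defined, and
\[
\langle F(z)-x,n\rangle=\sigma\,\frac{Q_{k_1}(z)}{Q_k(z)}
=-\sigma\,\frac{q'(t)}{q(t)}+O(\sigma^2).
\]
Since $k$ has compact support, $\|F(z)-x\|=O(\sigma)$. So the point
$y=\pi(F(z))$ also satisfies $\|y-x\|=O(\sigma)$, and Lemma~\ref{lem:federer}
gives $\langle y-x,n\rangle=O(\sigma^2)$. Therefore
\[
\dist(F(z),\cM)\ge|\langle F(z)-y,n\rangle|
\ge\sigma\,\frac{|q'(t)|}{q(t)}-O(\sigma^2),
\]
and we may take $\delta=|q'(t)|/(2q(t))$.
\end{proof}

\end{document}
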